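# Signed Hilbert's Identities of Almost Minimal Length

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $N=\binom{n+s-1}{s}$. We prove that, for all $n\ge2$ and $s\ge1$, the form $(x_1^2+\dots+x_n^2)^s$ is a linear combination, with coefficients of either sign, of $O(nN)$ powers of real linear forms, and that its complex border rank is $O(N)$. The constants are absolute, and $N$ is a lower bound in both cases.

**Keywords:** Hilbert's identities, Waring rank, Border rank, Cubature on the sphere, Semidefinite relaxations

## 1 Introduction

Hilbert's identities express $(x_1^2+\dots+x_n^2)^s$ through $2s$-th powers of linear forms. Faybusovich [4] used them to write semidefinite relaxations of minimization problems on the sphere in terms of point evaluations, and pointed to the problem of making the number of terms as small as possible. The explicit identity quoted in [4] has at least $(2s+1)^n$ terms. Its coefficients are positive, but the reformulation is linear and does not depend on their signs. The relevant quantity is therefore the real Waring rank of this form.

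The classical lower bound for the rank is $N=\binom{n+s-1}{s}$ (see Reznick [11]). For fixed $s$ and growing $n$ it has the right order of growth (Flavi [6]; see also Dillon [3]). For fixed large $n$ and growing $s$, the best upper bound known to us is the one that holds for every form. It is twice the generic rank [1], [2], which is about $2^nN/n$. Flavi [7] conjectured that in this regime the complex rank eventually exceeds the generic rank. The border rank is known to equal $N$ for $n=3$ [5].

In the present paper we show that the lower bound is close to the truth for all $n$ and $s$ simultaneously. The real rank is at most $C\min\{n,1+s/n\}N$ (Theorem 1), and the complex border rank is at most $CN$ (Theorem 2), where $C$ is an absolute constant. Thus the exponential gap in $n$ is reduced to a linear one for the rank, and to a constant for the border rank. The conjecture of [7] fails in every sufficiently large dimension. Theorem 1 also covers the multiples $\|x\|^{2l}p$ that occur in the relaxations of [4]. We do not improve the bounds for identities with positive coefficients. For large $n$ and $s\to\infty$, such identities are necessarily exponentially longer than ours (Remark 3).

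Our starting point is a finite-difference identity in the spirit of the formulas of Grundmann and Möller [8] and Lee [10]. Its nodes fill an $n$-dimensional lattice, which is one dimension too many when $s$ is large. The main step removes this dimension. Every monomial has a variable with a small exponent, and we dehomogenize with respect to the first such variable. The preceding variables are treated by ordinary differences, as is usual for monomials [9]. This is wasteful, but these variables use up so much of the degree that the total cost is a convergent geometric series.

## 2 Hilbert's Identities and Exponential Sums

Denote by $H_t(\mathbb R^n)$ the space of forms of degree $t$ on $\mathbb R^n$, and let
$$q(x)=\|x\|^2=x_1^2+\dots+x_n^2,\qquad N(n,s)=\dim H_s(\mathbb R^n)=\binom{n+s-1}{s}.$$
For $F\in H_t(\mathbb R^n)$, the *real rank* $\operatorname{rk}F$ is the least $R$ such that
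$$F(x)=\sum_{i=1}^Rc_i\langle a_i,x\rangle^t,\qquad c_i\in\mathbb R,\ a_i\in\mathbb R^n. \tag{1}$$
The *border rank* $\operatorname{brk}F$ is the least $R$ such that $F$ is a limit of sums (1) with complex $c_i,a_i$. Both are subadditive. The complex rank lies between them.

Let $\sigma$ be the invariant probability measure on $S^{n-1}$. By invariance,
$$\int\langle a,x\rangle^{2s}\,d\sigma(a)=\kappa_{n,s}\,q(x)^s,\qquad \kappa_{n,s}>0. \tag{2}$$
The following bound is well known [11], [7].

**Proposition 1** *We have $N(n,s)\le\operatorname{brk}q^s\le\operatorname{rk}q^s$.*

**Proof** For a form $F$ of degree $2s$, consider the bilinear form $(f,g)\mapsto(fg)(D)F$ on forms of degree $s$. Here $(fg)(D)$ is the differential operator with symbol $fg$. For $F=\langle a,x\rangle^{2s}$ the bilinear form equals $(2s)!f(a)g(a)$. Hence its rank is at most $R$ for every sum (1), and for every limit of such sums. By (2), for $F=q^s$ it is a positive multiple of $\int fg\,d\sigma$, which is nondegenerate. ⋄

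An *exponential sum* is a finite sum $f(y)=\sum_\xi c_\xi e^{\langle\xi,y\rangle}$, and the vectors $\xi$ are its *exponents*. Let $f_k$ be the homogeneous component of degree $k$ of its Taylor series at $0$. We write $f\equiv_tg$ if the Taylor series of $f$ and $g$ agree in all degrees up to and including $t$. The *order* of a power series is the lowest degree that occurs in it.

**Lemma 1** *Let $f=\sum c_\xi e^{\langle\xi,y\rangle}$, and let $w$ be an additional variable. Then*
$$\sum_\xi c_\xi\langle\xi,y\rangle^t=t!\,f_t(y),\qquad \sum_\xi c_\xi\big(w+\langle\xi,y\rangle\big)^t=\sum_{k=0}^t\frac{t!}{(t-k)!}\,w^{t-k}f_k(y).$$

**Proof** Take the components of degree $t$ of $f(y)$ and of $e^wf(y)$. ⋄

For $a\in\mathbb Z_+^k$ put $|a|=a_1+\dots+a_k$. Inequalities between vectors are understood coordinatewise.

**Lemma 2** *Let $a\in\mathbb Z_+^k$ and $j\ge0$. There is a real exponential sum $f\equiv_{|a|+j}y^a$ each of whose exponents $b$ lies in $\mathbb Z_+^k$ and satisfies $b\le a+c$ for some $c\in\mathbb Z_+^k$ with $|c|\le j$.*

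**Proof** Put $Y_i=e^{y_i}-1$. Then $y^a=Y^aU(Y)$ for a power series $U$. Replace $U$ by its Taylor polynomial of degree $j$ and expand. ⋄

For $r\ge1$, let $\omega_0,\dots,\omega_r\in\mathbb R^r$ be the vertices of a regular simplex, normalized by
$$\sum_{i=0}^r\omega_i=0,\qquad \sum_{i=0}^r\langle\omega_i,z\rangle^2=2\|z\|^2. \tag{23'}$$
For $\nu\in\mathbb Z_+^{r+1}$ write $\omega(\nu)=\sum_i\nu_i\omega_i$. Put
$$Z_i=e^{\langle\omega_i,z\rangle}-1,\qquad \Phi=Z_0+\dots+Z_r.$$
By the normalization,
$$\Phi=\|z\|^2+E(z), \tag{3}$$
where $E$ has order at least 3. The point is that $\Phi$ has order two, although it has degree one in the $Z_i$.

**Lemma 3** *Let $p\in H_g(\mathbb R^r)$ and $m,j\ge0$. There is a real exponential sum*
$$f\equiv_{2m+g+j}\ p(z)\|z\|^{2m}$$
*all of whose exponents have the form $\omega(\nu)$ with $|\nu|\le m+g+2j$.*

**Proof** By (3),
$$p\,\|z\|^{2m}=\sum_{i=0}^m\binom mi\Phi^{m-i}\,p\,(-E)^i.$$
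The $i$-th term has order at least $2m+g+i$, so we may discard the terms with $i>j$.

Since $\omega_1,\dots,\omega_r$ is a basis, $Z_1,\dots,Z_r$ are local coordinates at $0$. In each remaining term, replace $p(-E)^i$ by its Taylor polynomial of degree $g+2i+j$ in these coordinates. As $\Phi^{m-i}$ has order $2(m-i)$, this changes nothing in degrees up to $2m+g+j$.

The result is a polynomial in $Z_0,\dots,Z_r$. Its $i$-th term has degree at most
$$(m-i)+(g+2i+j)\le m+g+2j.$$
Expanding it gives the required exponential sum. ⋄

Take $r=n$ and $j=0$ in Lemma 3, and apply the first formula of Lemma 1. We obtain the following.

**Corollary 1** *Let $p\in H_\delta(\mathbb R^n)$ and $s=l+\delta$. Then $pq^l$ is a real linear combination of the forms $\langle\omega(\nu),x\rangle^{2l+\delta}$ with $\nu\in\mathbb Z_+^{n+1}$, $|\nu|\le s$. Their number is at most*
$$\binom{s+n+1}{n+1}\le\Big(1+\frac sn\Big)^2N(n,s).$$

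For $p=1$ the identity is obtained by expanding $\Phi^s$:
$$q(x)^s=\frac{s!}{(2s)!}\sum_{|\nu|\le s}\frac{(-n-1)^{s-|\nu|}}{\nu_0!\cdots\nu_n!\,(s-|\nu|)!}\,\langle\omega(\nu),x\rangle^{2s}.$$
Its length is of the optimal order when $s=O(n)$. For fixed $n$, however, the number of distinct vectors $\omega(\nu)$ grows like $s^n$, whereas $N(n,s)$ grows like $s^{n-1}$.

## 3 Rank of Multiples of a Power of the Norm

We now state the main result of the paper.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $n\ge2$, let $l,\delta\ge0$ be integers, and suppose that $s=l+\delta\ge1$. Then there is a set $X\subset\mathbb R^n$ with*
$$|X|\le C\min\Big\{n,\ 1+\frac sn\Big\}\,N(n,s)$$
*such that, for every $p\in H_\delta(\mathbb R^n)$, the form $pq^l$ is a real linear combination of the forms $\langle a,x\rangle^{2l+\delta}$, $a\in X$. In particular,*
$$N(n,s)\le\operatorname{rk}q^s\le C\min\Big\{n,\ 1+\frac sn\Big\}\,N(n,s).$$

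The proof requires a count of lattice points. Given a positive integer $h$, put
$$\pi(b)=\sum_{i=1}^k\max\{h,\lfloor b_i/2\rfloor\},\qquad b\in\mathbb Z_+^k.$$
For $0\le k\le m$, let $A_k(m,T)$ be the number of pairs $(b,\nu)\in\mathbb Z_+^k\times\mathbb Z_+^{m-k}$ such that $\pi(b)+|\nu|\le T$.

**Lemma 4** *Let $1\le m\le s$, $h\ge12s/m$ and $\tau\ge0$ be integers. Then*
$$\sum_{0\le k\le m/2}A_k(m,s+\tau)\le2\,e^{\tau m/s}\binom{s+m}{m}.$$

**Proof** Put $B(d,T)=\binom{T+d}{d}$ for $T\ge0$, and $B(d,T)=0$ for $T<0$. Thus $B(d,T)$ is the coefficient of $\rho^T$ in $(1-\rho)^{-d-1}$. Since
$$\sum_{b\ge0}\rho^{\max\{h,\lfloor b/2\rfloor\}}=\rho^h\Big(2h+\frac2{1-\rho}\Big),$$
we have
$$A_k(m,s+\tau)=\sum_{i=0}^k\binom ki(2h)^i\,2^{k-i}\,B(m-i,\,s+\tau-hk). \tag{4}$$

For $T\ge1$, the ratio $B(d,T)/B(d,T-1)=1+d/T$ is nonincreasing in $T$. Hence, for every integer $T$,
$$B(d,T)\le B(d,s)\,(1+d/s)^{T-s}.$$
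Moreover, $B(d-1,s)/B(d,s)=d/(s+d)\le m/s$ for $1\le d\le m$. Therefore
$$B(m-i,s)\le(m/s)^iB(m,s).$$

If $i\le k\le m/2$, then $m/2\le m-i\le m$. Using $m\le s$, we get
$$\frac m{3s}\le\ln\Big(1+\frac{m-i}s\Big)\le\frac ms.$$
Put $\lambda=hm/s$. The last three estimates give
$$B(m-i,\,s+\tau-hk)\le B(m,s)\,(m/s)^i\,e^{\tau m/s}\,e^{-k\lambda/3}.$$
Substituting in (4), we obtain
$$A_k(m,s+\tau)\le B(m,s)\,e^{\tau m/s}\Big[(2\lambda+2)e^{-\lambda/3}\Big]^k.$$
For $\lambda\ge12$ the expression in brackets is at most $26e^{-4}<1/2$. It remains to sum over $k$. ⋄

**Proof of Theorem 1** If $s<n$, Corollary 1 gives $|X|\le4N(n,s)$. Let $s\ge n$, and put
$$t=2l+\delta\le2s,\qquad h=\Big\lceil\frac{12s}{n-1}\Big\rceil\le\frac{13s}{n-1}. \tag{5}$$

Say that a monomial $x^\alpha$ of degree $t$ has *type* $k$ if
$$\alpha_1,\dots,\alpha_k\ge2h,\qquad \alpha_{k+1}<2h.$$
Since $2hn>t$, every monomial has exactly one type. The type satisfies $2hk\le t$, so
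$$k\le s/h\le(n-1)/12. \tag{6}$$

Fix $k$ satisfying (6), and split the variables as
$$y=(x_1,\dots,x_k),\qquad w=x_{k+1},\qquad z=(x_{k+2},\dots,x_n).$$
Then $z\in\mathbb R^r$ with $r=n-1-k\ge1$. Define
$$X_k=\big\{(b,\,1,\,\omega(\nu))\ :\ b\in\mathbb Z_+^k,\ \nu\in\mathbb Z_+^{r+1},\ \pi(b)+|\nu|\le s+4h\big\}.$$
This set does not depend on $p$. We claim that the sum of the terms of type $k$ in $pq^l$ lies in the span of the forms $\langle a,x\rangle^t$, $a\in X_k$.

Expand $pq^l$ in powers of $y$ and $w$, using $q=\|y\|^2+w^2+\|z\|^2$. The type of a monomial depends only on its exponents in $y$ and $w$. Hence the sum in question is a linear combination of forms
$$y^\alpha\,w^j\,\tilde p(z)\,\|z\|^{2m}, \tag{26'}$$
where $\tilde p$ is a form of degree $g\le\delta$ and
$$\alpha_1,\dots,\alpha_k\ge2h,\qquad j<2h,\qquad |\alpha|+j+g+2m=t. \tag{7}$$
It suffices to treat one such form.

By Lemmas 2 and 3, there are exponential sums
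$$f^{(1)}(y)\equiv_{|\alpha|+j}y^\alpha,\qquad f^{(2)}(z)\equiv_{2m+g+j}\tilde p(z)\|z\|^{2m}.$$
Their orders are at least $|\alpha|$ and $2m+g$, respectively. By (7), their product $f$ therefore satisfies
$$f\equiv_t\ y^\alpha\,\tilde p(z)\,\|z\|^{2m}.$$
The right-hand side is homogeneous of degree $t-j$. Writing $f=\sum c_\xi e^{\langle\xi,(y,z)\rangle}$, we deduce from Lemma 1 that
$$\sum_\xi c_\xi\big(w+\langle\xi,(y,z)\rangle\big)^t=\frac{t!}{j!}\,y^\alpha w^j\,\tilde p(z)\|z\|^{2m}.$$

We must check that the linear forms on the left correspond to points of $X_k$. Each exponent of $f$ has the form $\xi=(b,\omega(\nu))$, where $b\le\alpha+c$, $|c|\le j$ and $|\nu|\le m+g+2j$. Since $\alpha_i\ge2h$, we have
$$\pi(b)\le\frac{|\alpha|+j}2.$$
By (7) and the inequality $t+g\le2s$,
$$m+g=\frac{t+g-|\alpha|-j}2\le s-\frac{|\alpha|+j}2.$$
Hence $\pi(b)+|\nu|\le s+2j\le s+4h$, and the claim follows.

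Let $X$ be the union of the sets $X_k$ over all $k$ satisfying (6). It has the required spanning property, and it remains to estimate its size.

Since $r+1=n-k$, we have $|X_k|\le A_k(n,s+4h)$. Lemma 4 with $m=n$, together with (5), gives
$$|X|\le2e^{4hn/s}\binom{s+n}{n}\le2e^{104}\Big(1+\frac sn\Big)N(n,s).$$

On the other hand, $\omega(\nu)$ does not change when the same integer is subtracted from all coordinates of $\nu$. We may thus assume that one of the $r+1\le n$ coordinates of $\nu$ is zero. This gives $|X_k|\le nA_k(n-1,s+4h)$, and Lemma 4 with $m=n-1$ yields
$$|X|\le2e^{52}\,n\,N(n,s).$$
The lower bound for $\operatorname{rk}q^s$ is Proposition 1. ⋄

By a count of parameters, the generic complex rank of forms of degree $2s$ is at least $N(n,2s)/n$.

**Corollary 2** *There is $n_0$ such that, for all $n\ge n_0$ and all $s\ge2$, the real rank of $q^s$ is smaller than the generic complex rank. For $s\ge n$, the ratio of the former to the latter is at most $Cn^2(2/3)^{n-1}$.*

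**Proof** The quotient
$$\frac{N(n,2s)}{N(n,s)}=\prod_{i=1}^{n-1}\frac{2s+i}{s+i}$$
increases with $s$. For $s\ge n$ it is at least $(3/2)^{n-1}$, and we apply Theorem 1. For $2\le s\le n$ it is at least $(n+2)(n+3)/12$, while $\operatorname{rk}q^s\le4N(n,s)$ by Corollary 1. ⋄

**Remark 1** Since the complex rank does not exceed the real rank, Corollary 2 disproves the conjecture of [7] for every $n\ge n_0$. For fixed $n$ and $s\to\infty$, the quotient in the proof tends to $2^{n-1}$. The ratio of the ranks is then eventually $O(n^22^{-n})$.

## 4 Border Rank of a Power of the Norm

The factor $n$ in Theorem 1 arises because the $r+1$ vectors $\omega_i$ span only an $r$-dimensional space. If limits are allowed, we can lift them to linearly independent vectors, and this factor disappears.

**Theorem 2** *There is an absolute constant $C$ such that, for all $n\ge2$ and $s\ge1$,*
$$N(n,s)\le\operatorname{brk}q^s\le C\,N(n,s).$$

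We need one auxiliary statement. Give the variable $v$ weight 2, and give all coordinates of $y$ and $z$ weight 1. The *leading part* of a power series is the sum of its terms of lowest weight. It is multiplicative.

**Lemma 5** *Let $r,h\ge1$, $m\ge0$ and $z\in\mathbb R^r$. Let $\gamma_0,\dots,\gamma_m$ be complex numbers. There is an exponential sum in $(v,z)$ that has no terms of weight less than $2m$, whose part of weight $2m$ is*
$$\sum_{j=0}^m\gamma_j'\,v^j\|z\|^{2(m-j)},\qquad \gamma'_j=\gamma_j\ \text{ for all } j<2h,$$
*and whose exponents have the form $(|\nu|,\omega(\nu))$ with $\nu\in\mathbb Z_+^{r+1}$, $|\nu|\le m+2h$.*

**Proof** Put $W_i=e^{v+\langle\omega_i,z\rangle}-1$ for $0\le i\le r$, and let
$$\Psi=\sum_{i=0}^rW_i,\qquad \Theta=\frac12\sum_{i=0}^rW_i^2.$$
Write $Q=\|z\|^2$ and $L=(r+1)v+Q$. By the normalization of the $\omega_i$, the leading parts of $\Psi$ and $\Theta$ are $L$ and $Q$.

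Let $\mu=\min\{m,2h\}$. There is a binary form $P$ of degree $\mu$ such that
$$L^{m-\mu}P(L,Q)\equiv\sum_{j=0}^m\gamma_jv^jQ^{m-j}\pmod{v^{2h}}$$
as polynomials in $v$ and $Q$. If $\mu=m$, this is only a linear change of variables. If $\mu=2h$, set $Q=1$, use the invertibility of $1+(r+1)v$ modulo $v^{2h}$, and homogenize.

Now take $\Psi^{m-\mu}P(\Psi,\Theta)$. It has no terms of weight less than $2m$, and its part of weight $2m$ is $L^{m-\mu}P(L,Q)$. It is a polynomial in the $W_i$ of degree at most $(m-\mu)+2\mu\le m+2h$. ⋄

**Proof of Theorem 2** By Proposition 1 and Theorem 1, it suffices to prove the upper bound for $s\ge n\ge3$. Define $h$ by (5), and put
$$g_0=\lfloor s/(2h)\rfloor\le(n-1)/24.$$
Then $n-2g_0-2\ge1$. Introduce the complex coordinates and quadratic forms
$$u_i=x_{2i-1}+\sqrt{-1}\,x_{2i},\qquad v_i=x_{2i-1}-\sqrt{-1}\,x_{2i},\qquad Q_g=x_{2g+1}^2+\dots+x_n^2.$$
Thus $Q_g=u_{g+1}v_{g+1}+Q_{g+1}$.

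For $0\le g\le g_0+1$, let $V_g$ be the complex span of the forms
$$(u_1v_1)^{\alpha_1}\cdots(u_gv_g)^{\alpha_g}\,Q_g^{\,s-|\alpha|},\qquad \alpha_1,\dots,\alpha_g\ge2h,\quad |\alpha|\le s.$$
Then $q^s\in V_0$ and $V_{g_0+1}=0$. We claim that, for $g\le g_0$, every $F\in V_g$ can be written as
$$F=F'+F'',\qquad F''\in V_{g+1},\qquad \operatorname{brk}F'\le A_{2g}(n-1,s+2h). \tag{8}$$

To prove this, put
$$y=(u_1,v_1,\dots,u_g,v_g),\qquad u=u_{g+1},\qquad v=v_{g+1},\qquad z=(x_{2g+3},\dots,x_n).$$
The number of variables $z$ is $r=n-2g-2\ge1$. Write $\bar\alpha=(\alpha_1,\alpha_1,\dots,\alpha_g,\alpha_g)$ and $m_\alpha=s-|\alpha|$. Then
$$F=\sum_\alpha\sum_{j=0}^{m_\alpha}\frac{(2s)!}{j!}\,\gamma_{\alpha,j}\;y^{\bar\alpha}(uv)^j\|z\|^{2(m_\alpha-j)} \tag{9}$$
for some numbers $\gamma_{\alpha,j}$, where all $\alpha_i\ge2h$.

For each $\alpha$, apply Lemma 5 with $m=m_\alpha$ and $\gamma_j=\gamma_{\alpha,j}$. Multiply the resulting sum by $\prod_i(e^{y_i}-1)^{\bar\alpha_i}$, and add over $\alpha$. We obtain an exponential sum $f=\sum c_\xi e^{\langle\xi,(y,v,z)\rangle}$ with no terms of weight less than $2s$. Its part of weight $2s$ is
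$$\sum_\alpha\sum_j\gamma'_{\alpha,j}\;y^{\bar\alpha}v^j\|z\|^{2(m_\alpha-j)},\qquad \gamma'_{\alpha,j}=\gamma_{\alpha,j}\ \text{ for } j<2h.$$
The term with index $j$ has ordinary degree $2s-j$. By Lemma 1, the limit
$$F'=\lim_{\varepsilon\to0}\varepsilon^{-2s}\sum_\xi c_\xi\big(u+\langle\xi,(\varepsilon y,\varepsilon^2v,\varepsilon z)\rangle\big)^{2s}$$
exists and is given by (9) with $\gamma'$ in place of $\gamma$. Only terms with $j\ge2h$ remain in $F-F'$. Hence $F-F'\in V_{g+1}$.

Every exponent of $f$ has the form $(b,|\nu|,\omega(\nu))$, where $0\le b\le\bar\alpha$ and $|\nu|\le m_\alpha+2h$ for some $\alpha$. Since $\alpha_i\ge2h$, we have $\pi(b)\le|\alpha|$. Therefore
$$\pi(b)+|\nu|\le s+2h.$$
Here $b\in\mathbb Z_+^{2g}$ and $\nu\in\mathbb Z_+^{n-1-2g}$. So $f$ has at most $A_{2g}(n-1,s+2h)$ exponents, which proves (8).

Apply (8) successively for $g=0,\dots,g_0$, starting from $q^s$. By subadditivity, Lemma 4 and (5),
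$$\operatorname{brk}q^s\le\sum_{g=0}^{g_0}A_{2g}(n-1,s+2h)\le2e^{26}N(n,s).\qquad ⋄$$

## 5 Integration and Minimization on the Sphere

We first restate Theorem 1 as a result on cubature.

**Corollary 3** *For all $n\ge2$ and $s\ge1$, there is a cubature formula for $\sigma$, with nodes on $S^{n-1}$ and real weights, that is exact for all polynomials of degree at most $2s+1$ and has at most*
$$2C\min\{n,1+s/n\}\,N(n,s)$$
*nodes. Every formula of this degree has at least $N(n,s)$ nodes.*

**Proof** By (2) and Theorem 1, after normalizing the vectors we have
$$\int\langle a,x\rangle^{2s}d\sigma(a)=\sum_ic_i\langle a_i,x\rangle^{2s},\qquad \|a_i\|=1.$$
Comparing coefficients in $x$ shows that $\int f\,d\sigma=\sum c_if(a_i)$ for all $f\in H_{2s}(\mathbb R^n)$. Multiplication by powers of $q$ extends this to forms of lower even degree. Assigning the weight $c_i/2$ to each of $\pm a_i$ makes the formula exact for odd forms as well.

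Conversely, by (2), any formula of degree $2s+1$ gives an identity (1) for $q^s$. The lower bound follows from Proposition 1. ⋄

**Remark 2** Let $p\in H_{2d}(\mathbb R^n)$ with $d\ge1$. The relaxation of level $l$ in [4] for minimizing $p$ on $S^{n-1}$ is
$$\langle q^lp,u\rangle\to\min,\qquad \langle q^{l+d},u\rangle=1,\qquad M(u)\succeq0.$$
Here $u\in H_{2(l+d)}(\mathbb R^n)$, and $M(u)$ is the associated moment matrix, of order $N(n,l+d)$. The scalar product is the one for which pairing $u$ with $\langle a,x\rangle^{2(l+d)}$ gives $u(a)$.

Apply Theorem 1 with $\delta=2d$ to the forms $p$ and $q^d$. The problem becomes
$$\sum_{a\in X}c_a(p)\,u(a)\to\min,\qquad \sum_{a\in X}c_a(q^d)\,u(a)=1,\qquad M(u)\succeq0,$$
where the set $X$ depends only on $n,l,d$. If $l\ge nd$, then
$$\frac{N(n,l+2d)}{N(n,l+d)}\le(1+n/l)^d\le e.$$
So in this range $|X|$ is $O(n)$ times the order of $M(u)$.

**Remark 3** Negative coefficients cannot be avoided in Theorem 1. An identity (1) for $q^s$ with $R$ positive coefficients gives a positive cubature formula of degree $2s+1$ with at most $2R$ nodes. Yudin's bound [13], which also holds for positive weights (see [12]), then gives
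$$\liminf_{s\to\infty}\frac R{N(n,s)}\ge\Gamma\Big(\frac{n+1}2\Big)^2\Big(\frac4{j_n}\Big)^{n-1}.$$
Here $j_n$ is the first positive zero of the Bessel function $J_{(n-1)/2}$. As $n\to\infty$, the right-hand side is $(4/e+o(1))^n$. Combined with Theorem 1, this shows that for large $s$ the shortest positive identity is longer than the shortest signed one by a factor exponential in $n$.

**Remark 4** We have not optimized the constants, and we make no claim about the numerical stability of the identities. We do not know whether the factor $\min\{n,1+s/n\}$ in Theorem 1 can be replaced by a constant. Nor do we know whether $\operatorname{brk}q^s=N(n,s)$ for all $n$ and $s$.
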